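# Exact recovery of the oracle change-point threshold via sample-splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lowest threshold at which a scan for change-points makes no false detection is the largest statistic produced by the noise alone. This oracle threshold is unobservable, and it depends on the tails and correlations of the errors. We show that the odd–even split of Zou, Wang and Li (2020) recovers it. With probability tending to one, the largest moving-sum statistic on which the two halves disagree *equals* the oracle threshold. The errors may be independent, nondegenerate and sub-Gaussian in a Hilbert space, or Gaussian with any covariance matrix whose eigenvalues are bounded away from zero and infinity. The jumps must be bounded, and their number $K$ must be at most of the order of their spacing, with $\log(K+1)=o\{\log n/(\log\log n)^2\}$. For smaller $K$, independent errors need only three moments. We also locate the point at which the cross-validation of Zou, Wang and Li breaks down under serial dependence. For a fixed signal and stationary, geometrically mixing errors with more than four moments and positive spectral density $f$, it overestimates $K$ when $f(0)>3f(\pi)$. It is consistent when $f(0)<3f(\pi)$, provided that short segments are excluded or that the errors are Gaussian with monotone $f$. For Gaussian AR(1) errors the critical coefficient is $2-\sqrt3$.

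*MSC2020 subject classifications.* 62G10, 62M10.

*Key words and phrases.* Cross-validation, multiple change-point model, oracle threshold, sample-splitting, selection consistency, serial dependence.

## 1. Introduction

Most estimators of the number of change-points $K$ compare a measure of fit with a penalty or a threshold. Its proper size is dictated by the largest fluctuation of the noise, which is difficult to know. Even for independent light-tailed errors, the maximum of a scan statistic is not determined to first order by the variance (Kabluchko and Wang (2014)). Serial correlation alters it again.

Zou, Wang and Li (2020) proposed to let the data settle this question. Their procedure, COPSS, fits a segmentation to the odd observations, validates it on the even ones, and then exchanges the roles. They obtained selection consistency for independent observations and $K=o(\log\log n)$, and left the theory for correlated errors and for nonparametric changes open. Pein and Shah (2025) showed that very large jumps can mislead COPSS. They proved consistency of a modified criterion for independent errors and $K(\log K)^2=o(\log\log n)$. The same split has been used to control false discovery rates (Chen et al. (2023), Wei et al. (2026)). Cross-fitted losses have been studied under dependence, but with a separately specified penalty (Qian et al. (2024)).

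Other methods handle dependence in one of two ways. Some assume a threshold that dominates the noise level (Cho and Kirch (2022)). Others estimate long-run variances (Dette, Eckle and Vetter (2020), McGonigle and Cho (2023)) or use a bootstrap (Köhne and Mies (2025)), which requires stationarity or local stationarity and decaying dependence. All of these aim at a bound on, or a quantile of, the maximum of the noise.

This article shows that the split contains enough information to find the *realized value* of that maximum. Call a window unstable if its statistics on the two halves differ by a small fraction of their size, and use the largest unstable statistic as the threshold. We treat independent errors with three moments, Gaussian errors with an arbitrary well-conditioned covariance matrix, and errors that are approximately Gaussian on the windows scanned. In these cases the resulting threshold makes no false detection, with probability tending to one, once the average segment is long compared with the shortest window (Theorem 1). If the jumps are bounded and not too numerous, it coincides with the oracle threshold (Theorem 2). The Gaussian case uses neither stationarity nor a mixing rate, so a long-run variance need not exist. We know of no earlier data-driven threshold with this exactness property.

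Two variants extend the result. With bounded jumps and independent sub-Gaussian or well-conditioned Gaussian errors, a randomized split is consistent for any number of sufficiently strong changes. For Gaussian errors under the conditions of Theorem 2, a tilted split asymptotically attains the oracle threshold of the whole sample.

Our second result answers the question of Zou, Wang and Li about autocorrelation, for a fixed signal and stationary mixing errors (Theorem 3). One superfluous change-point changes their criterion by $\{6f(\pi)-2f(0)+o_p(1)\}\log\log n$, where $f$ is the spectral density. Under Gaussian AR(1) errors, COPSS is consistent for coefficients below $2-\sqrt3\approx0.268$ and overestimates $K$ above this value. The new procedure is consistent for every coefficient in $(-1,1)$.

Several ingredients have precedents. Agreement between replicates is used to separate signal from noise by Li et al. (2011). Lower bounds on $K$ from disjoint significant intervals appear in Frick, Munk and Sieling (2014) and Fryzlewicz (2024). The bias of cross-validation under correlation is well known in smoothing and prediction (Hart (1991), Rabinowicz and Rosset (2022)).

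Section 2 defines the model and the oracle. Section 3 presents the procedure and its theory, Section 4 analyzes COPSS, and Section 5 discusses limitations. The proofs are in the Appendix.

*Notation.* We write "w.h.p." for "with probability tending to one." The letters $c$ and $C$ denote positive constants that depend only on the constants in the assumptions. Intervals $(a,b]$ consist of integers, and a maximum over the empty set is zero. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

## 2. A unified model and an oracle threshold

### 2.1. Model

Let $n=2N$ and suppose that
$$
X_t=\mu_t+\varepsilon_t,\qquad t=1,\dots,n,\tag{1}
$$
takes values in a separable Hilbert space $\mathbb H$, with $\mathrm E\varepsilon_t=0$. The change-points $\tau_1<\dots<\tau_K$ are the times at which $\mu_t\ne\mu_{t+1}$. Put $\tau_0=0$, $\tau_{K+1}=n$ and
$$
\Delta_j=\|\mu_{\tau_j+1}-\mu_{\tau_j}\|,\qquad \lambda_j=\min(\tau_j-\tau_{j-1},\tau_{j+1}-\tau_j),
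$$
with $\overline\Delta=\max_j\Delta_j$ and $\underline\lambda=\min_j\lambda_j$. Conditions on these quantities are void when $K=0$. Until Section 4, the signal and the law of the errors may depend on $n$.

Model (1) includes the parametric framework of Zou, Wang and Li (2020), in which $X_t$ is the score of the $t$th observation at a fixed parameter value. It also includes changes in the distribution of real variables $Z_t$. For this, take $X_t=1\{Z_t\le\cdot\}$ in $L^2(\nu)$, with $\nu$ a finite measure.

For $i=1,\dots,N$, write $X^O_i=X_{2i-1}=\mu_i^O+U_i$ and $X^E_i=X_{2i}=\mu^E_i+V_i$, where $U$ and $V$ are the odd and even errors.

### 2.2. The benchmark

Fix an integer $h\ge1$, which can be $1$ for independent or Gaussian errors. A *window* is an interval $I=(t-m,t+m]\subset(0,N]$ with half-width $m\in\{h,2h,4h,\dots\}$. Define the moving-sum contrast and the scan statistic by
$$
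C_I(z)=\frac1{\sqrt{2m}}\Big(\sum_{i=t+1}^{t+m}z_i-\sum_{i=t-m+1}^{t}z_i\Big),\qquad Q_I=\max\{\|C_I(X^O)\|,\|C_I(X^E)\|\}.
$$
A window is *null* if $\mu$ is constant over the $4m$ original times that it covers. Let $K(\zeta)$ be the largest number of disjoint windows with $Q_I>\zeta$. The *oracle threshold* is the random variable
$$
\zeta^*=\max\{Q_I: I\text{ is null}\}.\tag{2}
$$

A threshold $\zeta$ makes no false detection if and only if $\zeta\ge\zeta^*$. In that case $K(\zeta)\le K(\zeta^*)\le K$, because disjoint nonnull windows cover different change-points. Thus $\zeta^*$ is the best such threshold for the sample at hand: if any of them returns $K$, so does $\zeta^*$.

## 3. Thresholding by replication

### 3.1. Algorithm

Fix a tolerance $\alpha\in(0,1/2]$. The default for large $n$ is $\alpha=1/\log\log n$.

*Thresholding with Order-Preserved Sample-Splitting (TOPSS):*

*Step 1 (Scanning).* For each window, compute $Q_I$ and $D_I=\|C_I(X^O)-C_I(X^E)\|$.

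*Step 2 (Comparison).* Call $I$ *unstable* if $D_I\ge\alpha Q_I$.

*Step 3 (Calibration).* Set $\widehat\zeta=\max\{Q_I: I\text{ is unstable}\}$.

*Step 4 (Estimation).* Return $\widehat K=K(\widehat\zeta)$.

There are $O(n\log n)$ windows, and Step 4 is a greedy pass through their right endpoints. The procedure requires no variance estimate and no upper bound on $K$.

The rule exploits a selection effect. The strongest null window has won a competition among very many candidates. Part of its advantage comes from noise that belongs to one half only, so the halves disagree on it by a fixed fraction of $\zeta^*$. Windows that cover a change-point face little competition, since only about $K\log n$ of them are essentially different. Their discrepancies are therefore small, and they can be unstable only when $Q_I$ is small as well.

### 3.2. Theoretical justification

Either of the following assumptions is sufficient.

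**Assumption 1 (Independent errors).** The $\varepsilon_t$ are independent, and $\mathrm E\|\varepsilon_t\|^p\le C$ for some fixed $p\ge3$. There is a unit vector $e$ such that $\mathrm{Var}\langle e,\varepsilon_t\rangle\ge\underline\sigma^2>0$ for all $t$.

**Assumption 2 (Dependent errors).** $\mathbb H=\mathbb R^d$ with $d$ fixed. Possibly on an enlarged probability space, there is a centered Gaussian vector $(U',V')\in\mathbb R^{2Nd}$ whose covariance matrix has all eigenvalues in a fixed interval $[\underline\sigma^2,\overline\sigma^2]\subset(0,\infty)$, and
$$
\max_I\{\|C_I(U-U')\|+\|C_I(V-V')\|\}=O_p(1).
$$

We call the errors *light-tailed* if Assumption 2 holds, or if Assumption 1 holds and they are sub-Gaussian in the sense that $\mathrm E\exp(\|\varepsilon_t\|^2/C)\le2$.

**Remark 1.** For Gaussian errors, Assumption 2 holds with $h=1$ as soon as the eigenvalue bounds do. The variances and correlations may otherwise change arbitrarily over time.

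For non-Gaussian errors, one can use the invariance principle of Kuelbs and Philipp (1980, Theorem 4). It implies that the $m$th partial sum of a centered, stationary, geometrically strongly mixing vector sequence with more than two moments can be coupled to a Brownian motion with error $o(m^\gamma)$ almost surely, for some $\gamma<1/2$. For such errors, Assumption 2 holds when $h\ge N^{2\gamma}$ and the long-run covariance of $(U_i,V_i)$ is nonsingular.

The tolerance must satisfy, for all large $n$,
$$
\alpha\le\tfrac12\ \text{ under Assumption 1},\qquad \alpha\le\frac{\underline\sigma^2}{2\overline\sigma^2}\ \text{ under Assumption 2}.\tag{3}
$$
The default does so whatever the unknown constants are. The fluctuations near the change-points are measured by
$$
w=\max_{I\text{ not null}}\{\|C_I(U)\|+\|C_I(V)\|\}+\max_I\|C_I(\mu^O-\mu^E)\|.
$$

**Theorem 1.** *Suppose that Assumption 1 or 2 holds, that (3) holds, and that $\ell=N/\{h(K+1)\}\to\infty$. Then w.h.p.*
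$$
c\sqrt{\log\ell}\ \le\ \zeta^*\ \le\ \widehat\zeta\ \le\ \max(\zeta^*,w/\alpha).\tag{4}
$$
*On this event there is no false detection and $\widehat K\le K$. On the same event, $\widehat K=K$ whenever $\underline\lambda\ge6h$ and*
$$
\min_j\Delta_j\sqrt{\lambda_j}\ \ge\ 8\max(\zeta^*,w/\alpha).\tag{5}
$$

Protection against overestimation thus needs no condition on the jump sizes. When $\widehat K=K$ on this event, the $K$ disjoint windows of Step 4 cover one change-point each. The next theorem gives conditions under which the two bounds on $\widehat\zeta$ meet.

**Theorem 2.** *Suppose that $h\le n^{1-\eta}$ for some $\eta>0$, $\overline\Delta=O(1)$ and $K=O(\underline\lambda)$. Suppose also that one of the following holds:*

(a) *Assumption 1 holds, $\alpha=1/\log\log n$, and $K=O\{(\log n)^a\}$ for some $0\le a<p/2-1$;*

(b) *the errors are light-tailed, $\alpha=1/\log\log n$, and $\log(K+1)=o\{\log n/(\log\log n)^2\}$;*

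(c) *the errors are light-tailed, $\alpha$ is a constant satisfying (3), and $K\le n^{c_0}$, where $c_0>0$ depends on $\alpha$, $\eta$ and the constants in the assumptions.*

*Then*
$$
\lim_{n\to\infty}\Pr(\widehat\zeta=\zeta^*)=1.
$$
*If in addition $\underline\lambda\ge6h$ and $\min_j\Delta_j\sqrt{\lambda_j}\ge8\zeta^*$ w.h.p., then $\Pr(\widehat K=K)\to1$.*

Under these conditions, TOPSS succeeds, up to an event of vanishing probability, whenever some threshold returns $K$ without a false detection. The competing threshold may even be chosen with knowledge of the signal and the realized errors. For light-tailed errors $\zeta^*\le C\sqrt{\log n}$ w.h.p., so the signal condition follows from $\min_j\Delta_j^2\lambda_j\ge C\log n$.

**Remark 2.** The differences $X^O-X^E$ do not serve here as a copy of the noise. Under positive autocorrelation their contrasts can be smaller than those of the noise by a large unknown factor. They are used only to recognize which statistics are spurious, and the threshold is then read from those statistics.

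### 3.3. Extensions

**3.3.1. Any number of change-points.** The condition $K=O(\underline\lambda)$ prevents many changes at odd times from accumulating in $C_I(\mu^O-\mu^E)$. It can be removed by letting an independent fair coin decide, in each pair $(X_{2i-1},X_{2i})$, which member goes to which half. Random assignment is also mentioned in Remark 4 of Zou, Wang and Li (2020).

**Corollary 1.** *Use random assignment with $h=1$, and let $\overline\Delta=O(1)$. Suppose that the errors are either sub-Gaussian and satisfy Assumption 1, or exactly Gaussian with the eigenvalue bounds of Assumption 2. If (3) holds and $\min_j\Delta_j^2\lambda_j\ge C\alpha^{-2}\log n$ for a sufficiently large $C$, then $\Pr(\widehat K=K)\to1$.*

For constant $\alpha$, this permits $K$ of order $n/\log n$. The order $\log n$ cannot be lowered for segments of length at most $n^{1-\eta}$, even under white Gaussian noise (Chan and Walther (2013)). The default $\alpha$ costs at most a factor $(\log\log n)^2$.

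**3.3.2. Using the whole sample.** Each statistic in (2) uses half of the data. Let $\bar X=(X^O+X^E)/2$. The oracle threshold for the whole sample is
$$
\zeta^*_{\rm full}=\max\{\|C_I(\bar X)\|: I\text{ is null}\}.
$$
To approach it, apply TOPSS to the two sequences $\bar X\pm\vartheta(X^O-X^E)/2$ with a small $\vartheta$, in the spirit of data fission (Leiner et al. (2025)). The ordinary split is the case $\vartheta=1$. For every $\vartheta$, the new statistic satisfies $Q_I\ge\|C_I(\bar X)\|$.

**Corollary 2.** *Suppose that Assumption 2 and the conditions of Theorem 2(b) hold, and take $\vartheta=\alpha^{1/3}$. Then w.h.p. there is no false detection and*
$$
\zeta^*_{\rm full}\le\widehat\zeta\le(1+C\vartheta)\,\zeta^*_{\rm full}.
$$

In this setting, splitting costs nothing to first order.

## 4. Cross-validation under serial dependence

We now study COPSS itself, with $\mathbb H=\mathbb R$. For $T\subset\{1,\dots,N-1\}$, let $P_T$ be the projection onto vectors that are constant between the points of $T$. Call $T$ *admissible* if all of its segments have length at least $h$. Let $\widehat T_L^O$ minimize $\|X^O-P_TX^O\|^2$ over admissible $T$ with $|T|\le L$, and define $\widehat T^E_L$ likewise. The criterion is
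$$
\mathrm{CV}(L)=\|X^E-P_{\widehat T^O_L}X^O\|^2+\|X^O-P_{\widehat T^E_L}X^E\|^2 .
$$
Let $\widetilde K$ minimize it over $0\le L\le K^{\rm U}$, where $K<K^{\rm U}\le N/h$ is arbitrary. For $h=1$, this is COPSS with least-squares segmentation, with $L=0$ allowed.

**Assumption 3 (Fixed signal and stationary errors).** The number $K$ and the segment means are fixed, and $\underline\lambda\ge cn$. The errors come from a fixed, strictly stationary, geometrically strongly mixing sequence with $\mathrm E|\varepsilon_0|^p<\infty$ for some $p>4$. The spectral density $f(\omega)=\sum_k\mathrm{Cov}(\varepsilon_0,\varepsilon_k)\cos k\omega$ is positive at $0$ and $\pi$.

**Theorem 3.** *Suppose that Assumption 3 holds and that $1\le h\le N^{1-\eta}$ for some $\eta\in(0,1)$.*

(i) *We have*
$$
\frac{\mathrm{CV}(K+1)-\mathrm{CV}(K)}{\log\log n}\ \to\ 2\{3f(\pi)-f(0)\}\quad\text{in probability}.\tag{6}
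$$
*If $f(0)>3f(\pi)$, then $\Pr(\widetilde K>K)\to1$.*

(ii) *If $f(0)<3f(\pi)$ and $h\ge N^{2\gamma}$, with $\gamma$ as in Remark 1, then $\Pr(\widetilde K=K)\to1$.*

(iii) *Let $h=1$ and let the errors be Gaussian. Then $\Pr(\widetilde K=K)\to1$ if, for some $\bar\rho\in[0,1/2)$,*
$$
\cos\omega\,\{f(\omega)-f(\pi-\omega)\}\le\bar\rho\,\{f(\omega)+f(\pi-\omega)\},\qquad0\le\omega\le\pi/2.\tag{7}
$$
*When $f$ is monotone on $[0,\pi]$, this condition is equivalent to $f(0)<3f(\pi)$.*

The factor $3$ has a simple origin. The long-run correlation between the two halves is
$$
\rho=\frac{f(0)-f(\pi)}{f(0)+f(\pi)} .
$$
A spurious jump fitted over a long stretch of one half reappears in the other at $\rho$ times its size. Squared-error validation retains any jump that reappears at more than half its size, and $\rho>1/2$ means $f(0)>3f(\pi)$.

For Gaussian AR(1) or MA(1) errors with coefficient $\phi\in(-1,1)$, the density $f$ is monotone and $f(0)/f(\pi)=\{(1+\phi)/(1-\phi)\}^2$. Theorems 2 and 3 give the following comparison for a fixed signal and $h=1$.

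| Coefficient | COPSS | TOPSS with the default $\alpha$ |
|---|---|---|
| $-1<\phi<2-\sqrt3$ | $\widetilde K=K$ w.h.p. | $\widehat K=K$ and $\widehat\zeta=\zeta^*$ w.h.p. |
| $2-\sqrt3<\phi<1$ | $\widetilde K>K$ w.h.p. | $\widehat K=K$ and $\widehat\zeta=\zeta^*$ w.h.p. |

## 5. Concluding remarks

Cross-validation asks whether a fitted jump replicates by more than one half, and correlated noise can meet that standard. TOPSS asks whether it replicates almost completely. Under our assumptions the strongest spurious jump does not, and this identifies the oracle threshold.

The results have three limitations. First, they are asymptotic, and we report no simulations. Exactness rests on $\log(K+1)+\log\log n$ being small relative to $\alpha^2\log n$, so in moderate samples $\widehat\zeta$ may well exceed $\zeta^*$. Under strong correlation, the default $\alpha$ meets (3) only for very large $n$. Second, the benchmark is the best constant threshold for moving sums. Thresholds that vary with scale, or robust statistics under heavy tails, can detect weaker changes. Third, long memory is not covered, and Theorem 3 leaves open the boundary case $f(0)=3f(\pi)$.

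## Appendix: Proofs

We use Sudakov's and Slepian's inequalities and two further standard facts about centered Gaussian vectors (Ledoux and Talagrand (1991)).

(G1) If $\mathrm{Cov}(Z)\preceq\mathrm{Cov}(Z')$, then $\mathrm E\mathcal N(Z)\le\mathrm E\mathcal N(Z')$ for every seminorm $\mathcal N$.

(G2) If $F$ is $1$-Lipschitz and $\mathrm{Cov}(Z)\preceq s^2\mathbf I$, then $\Pr\{|F(Z)-\mathrm EF(Z)|>sx\}\le2e^{-x^2/2}$.

For a sequence $z$ and an interval $J$, write $S(J)=\sum_{i\in J}z_i$. The $L^r$ norm of a random variable is $\|\cdot\|_r$.

**Lemma 1.** *Let $(M,W)$ be a centered Gaussian vector in $\mathbb R^k\times\mathbb R^k$ with $\mathrm{Cov}(W\mid M)\succeq\varrho\,\mathrm{Cov}(M)$, where $\varrho\ge0$. Then, for every seminorm $\mathcal N$,*
$$
\mathrm E\max\{\mathcal N(M+W),\mathcal N(M-W)\}\ge\sqrt{1+\varrho}\ \mathrm E\mathcal N(M).
$$

*Proof.* By the covariance condition, $(M,W)$ has the law of $(M,W_0+\sqrt\varrho M^\circ)$, where $M^\circ$ is a copy of $M$ independent of $(M,W_0)$. The function $F(x,y)=\max\{\mathcal N(x+y),\mathcal N(x-y)\}$ is even and convex in $y$. Since $M^\circ$ is symmetric,
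$$
\mathrm EF(M,W_0+\sqrt\varrho M^\circ)=\mathrm EF(M,-W_0+\sqrt\varrho M^\circ).
$$
By convexity, the average of the two sides is at least
$$
\mathrm EF(M,\sqrt\varrho M^\circ)\ge\mathrm E\mathcal N(M+\sqrt\varrho M^\circ)=\sqrt{1+\varrho}\ \mathrm E\mathcal N(M).\qquad\square
$$

**Lemma 2.** *Let $r\ge3$ and suppose that $\|S(J)\|_r\le s|J|^{1/2}$ for all intervals $J$. Then, with an absolute constant $C$, for every interval $A$,*
$$
\Big\|\max_{J\subset A}\|S(J)\|\Big\|_r\le Cs|A|^{1/2},\qquad \Big\|\max_{I\text{ not null}}\|C_I(z)\|\Big\|_r\le Cs(K\log n)^{1/r}.
$$

*Proof.* Let $2^{k-1}<|A|\le2^k$. Each subinterval of $A$ is a union of dyadic blocks of $A$, with at most two of each length. The first norm is therefore at most $2\sum_{i=0}^k2^{(k-i)/r}s2^{i/2}\le Cs2^{k/2}$.

A nonnull window of half-width $m$ contains $\lceil\tau_j/2\rceil$ for some $j$, so it lies in an interval of length at most $4m$ determined by $(j,m)$. By the first bound, the maximum of $\|C_I(z)\|$ for one pair $(j,m)$ has $L^r$ norm at most $Cs$. There are at most $K\log_2n$ such pairs. $\square$

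**Proof of Theorem 1.** An unstable null window has $Q_I\le\zeta^*$. An unstable nonnull window has $Q_I\le D_I/\alpha\le w/\alpha$. This proves the last inequality in (4). For the other two, we show that w.h.p. $\zeta^*\ge c\sqrt{\log\ell}$ and some null window attaining $\zeta^*$ is unstable. Let $\mathcal N(z)=\max_{I\text{ null}}\|C_I(z)\|$, so that $\zeta^*=\max\{\mathcal N(U),\mathcal N(V)\}$.

*Independent errors.* Take $m=2^kh$ with $\sqrt\ell\le2^k<2\sqrt\ell$, and tile $(0,N]$ with windows of half-width $m$. Each change-point spoils at most one of them, so at least $N/(2m)-1-K\ge\sqrt\ell/4-1$ are null. For each null one, the Berry–Esseen theorem gives, for large $\ell$,
$$
\Pr\Big\{\langle e,C_I(U)\rangle\ge\tfrac12\underline\sigma\sqrt{\log\ell}\Big\}\ge\Pr\Big\{Z\ge\tfrac12\sqrt{\log\ell}\Big\}-C\ell^{-1/4}\ge\ell^{-1/5},
$$
where $Z$ is standard normal. These events are independent, so $\zeta^*\ge\frac12\underline\sigma\sqrt{\log\ell}$ w.h.p.

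Let $\widehat I$ be the first null window attaining $\mathcal N(U)$. It is independent of $V$, so $\mathrm E\|C_{\widehat I}(V)\|^2\le C$ and $D_{\widehat I}\ge\mathcal N(U)-O_p(1)$. The same holds with $U$ and $V$ exchanged. Hence some null window has $Q_I=\zeta^*$ and $D_I\ge\zeta^*-O_p(1)$. Since $\zeta^*\to\infty$ in probability, this window is unstable w.h.p.

*Dependent errors.* Put $M=(U+V)/2$ and $W=(U-V)/2$, and define $M'$ and $W'$ from $(U',V')$ in the same way. The covariance of $(M',W')$ has eigenvalues in $[\underline\sigma^2/2,\overline\sigma^2/2]$. With $\varrho=\underline\sigma^2/\overline\sigma^2$, it follows that
$$
\mathrm{Cov}(W'\mid M')\succeq(\underline\sigma^2/2)\mathbf I\succeq\varrho\,\mathrm{Cov}(M').
$$
There are at least $\ell/2-1$ disjoint null windows of half-width $h$. The first coordinates of their contrasts $C_I(M')$ have covariance at least $(\underline\sigma^2/2)\mathbf I$. Sudakov's inequality gives $\mathrm E\mathcal N(M')\ge c\sqrt{\log\ell}$.

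The seminorm $\mathcal N$ is $1$-Lipschitz. By (G2) and Assumption 2, $\mathcal N(M)$ and $\zeta^*=\max_\pm\mathcal N(M\pm W)$ differ by $O_p(1)$ from the expectations of their Gaussian counterparts. Thus $\zeta^*\ge\mathcal N(M)\ge c\sqrt{\log\ell}$ w.h.p., and Lemma 1 yields
$$
\mathcal N(M)\le(1+\varrho)^{-1/2}\zeta^*+O_p(1).
$$
By concavity, $2\{1-(1+x)^{-1/2}\}\ge(2-\sqrt2)x$ on $[0,1]$. At a null window with $Q_I=\zeta^*$, we therefore have
$$
D_I=2\|C_I(W)\|\ge2\{\zeta^*-\mathcal N(M)\}\ge(2-\sqrt2)\varrho\,\zeta^*-O_p(1).\tag{8}
$$
Since $2-\sqrt2>1/2$, this window is unstable w.h.p. under (3).

*Counting.* Assume (4), (5) and $\underline\lambda\ge6h$, and put $Z_0=\max(\zeta^*,w/\alpha)$. For each $j$, let $I_j$ be the window centered at $t=\lfloor\tau_j/2\rfloor$ with the largest permitted half-width $m\le(\lambda_j-2)/4$. Such an $m$ exists and satisfies $m\ge\lambda_j/12$. The times covered by $I_j$ are at distance less than $\lambda_j/2$ from $\tau_j$, so the $I_j$ are disjoint. Within $I_j$, the mean of one of the two halves changes exactly at $t$. Hence
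$$
Q_{I_j}\ge\Delta_j\sqrt{m/2}-w\ge\tfrac15\Delta_j\sqrt{\lambda_j}-\tfrac12Z_0>Z_0\ge\widehat\zeta .
$$
This gives $\widehat K\ge K$, and $\widehat\zeta\ge\zeta^*$ gives $\widehat K\le K$. $\square$

**Proof of Theorem 2.** By Theorem 1, it suffices to show that $w\le\alpha\zeta^*$ w.h.p. In all three cases, taking $c_0\le\eta/2$, we have $\log\ell\ge c\log n$. So $\zeta^*\ge c\sqrt{\log n}$ w.h.p.

A window of half-width $m$ covers at most $\min(K,1+4m/\underline\lambda)\le1+(4mK/\underline\lambda)^{1/2}$ change-points. Each contributes at most one nonzero entry to $\mu^O-\mu^E$. Therefore
$$
\max_I\|C_I(\mu^O-\mu^E)\|\le\overline\Delta\{1+(2K/\underline\lambda)^{1/2}\}=O(1).
$$

Under Assumption 1, the Marcinkiewicz–Zygmund inequality in Hilbert space gives $\|S(J)\|_p\le C|J|^{1/2}$ for $z=U$ and $z=V$. Lemma 2 then gives $w=O_p\{(K\log n)^{1/p}\}$, which is $o_p(\alpha\sqrt{\log n})$ in case (a).

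For independent centered $Y_i\in\mathbb H$ and $u>0$, Pinelis (1994, Theorem 3.1) gives
$$
\Pr\Big(\Big\|\sum_iY_i\Big\|\ge x\Big)\le2e^{-ux}\prod_i\mathrm E\big(e^{u\|Y_i\|}-u\|Y_i\|\big).
$$
For sub-Gaussian variables each factor is at most $e^{Cu^2}$, so $\|S(J)\|_r\le C(r|J|)^{1/2}$ for all $r\ge3$. The same moment bound holds for $U'$ and $V'$ under Assumption 2.

Apply Lemma 2 with $r=\max[3,\log\{(K+1)\log n\}]$, followed by Markov's inequality. Together with a union bound over all windows for $\zeta^*$, this shows that light-tailed errors satisfy, w.h.p.,
$$
w\le C\{\log(K+1)+\log\log n\}^{1/2},\qquad\zeta^*\le C(\log n)^{1/2}.\tag{9}
$$
The first bound is $o(\alpha\sqrt{\log n})$ in case (b). In case (c), it is below $\alpha c\sqrt{\log n}$ when $c_0$ is small enough. $\square$

**Proof of Corollary 1.** Given the coins, the errors have only been permuted, so they satisfy the same assumption with the same constants. The proof of Theorem 1 is uniform over assignments within pairs. The signal condition and $\overline\Delta=O(1)$ force $\underline\lambda\to\infty$, and hence $\ell\to\infty$.

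The entries of $\mu^O-\mu^E$ are now independent, symmetric and bounded, and they vanish on null windows. Lemma 2 applies to them as it does to sub-Gaussian errors. Thus (9) holds with no restriction on $K$, and (5) follows w.h.p. $\square$

**Proof of Corollary 2.** The oracle for the tilted sequences is $\zeta^*_\vartheta=\max_\pm\mathcal N(M\pm\vartheta W)$, while $\zeta^*_{\rm full}=\mathcal N(M)\ge c\sqrt{\log n}$ w.h.p. Applying Lemma 1 to $(M',\vartheta W')$ turns (8) into
$$
D_I\ge(2-\sqrt2)\varrho\vartheta^2\zeta^*_\vartheta-O_p(1).
$$
Since $\vartheta^2/\alpha\to\infty$ and $\vartheta^2\sqrt{\log n}\to\infty$, the maximizing null window is unstable w.h.p. Nonnull windows still have $D_I\le w$, so (9) gives $\widehat\zeta=\zeta^*_\vartheta$ w.h.p. Finally,
$$
\mathcal N(M)\le\zeta^*_\vartheta\le\mathcal N(M)+\vartheta\mathcal N(W),
$$
and $\mathcal N(W)\le\zeta^*\le C\sqrt{\log n}$ w.h.p. $\square$

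We turn to Theorem 3, and assume its conditions from now on. It is enough to treat the fold trained on $X^O$, as the other is handled identically.

Let $\theta=\mu^O$, with change-points $T^*=\{s_1,\dots,s_K\}$. Put $s_0=0$ and $s_{K+1}=N$, and let $\Lambda\ge cN$ be the smallest spacing of the $s_j$. For a set $T$, let $b_T=\theta-P_T\theta$, and let $m_j$ be the distance from $s_j$ to $T\cup\{0,N\}$. The $\min(m_j,\lfloor\Lambda/2\rfloor)$ indices on either side of $s_j$ lie in a single segment of $T$. Since $m_j\le N$ and the jumps are fixed,
$$
\|b_T\|^2\ge\sum_{j=1}^K\tfrac12\Delta_j^2\min(m_j,\lfloor\Lambda/2\rfloor)\ge c\sum_{j=1}^Km_j.\tag{10}
$$

Below, $z$ is a fixed linear combination of $U$ and $V$, with long-run variance $\sigma^2(z)$. Summing the autocovariances over even and odd lags gives
$$
\sigma^2(U+tV)=\sigma^2(1+2t\rho+t^2),\qquad\sigma^2=\{f(0)+f(\pi)\}/2 .
$$
By Yokoyama (1980), geometric mixing and a finite $p$th moment imply $\|S(J)\|_r\le C|J|^{1/2}$ for $2<r<p$. We fix $r\in(4,p)$. Strong mixing is invariant under time reversal, so the invariance principle of Remark 1 and the law of the iterated logarithm hold in both directions. Let $S_j(k)$ be the sum of $z$ over the $|k|$ indices to the right of $s_j$ if $k>0$, and over the $|k|$ indices ending at $s_j$ if $k<0$, with $S_j(0)=0$.

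**Lemma 3.** *For every $\delta>0$, the following hold with $O_p(1)$ terms that do not depend on $T$.*

(i) $|\langle z,b_T\rangle|\le\delta\|b_T\|^2+O_p(1)$ *for all $T$.*

(ii) $\|P_Tz\|^2\le\delta\|b_T\|^2+O_p(1)$ *for $|T|\le K$.*

(iii) $\|P_Tz\|^2\le\delta\|b_T\|^2+\{2\sigma^2(z)+\delta\}\log\log N+O_p(1)$ *for $|T|\le K+1$.*

*Proof.* (i) Suppose that $s_j$ lies inside a segment of $T$, at distances $k$ and $k'$ from its left and right ends. Then $\min(k,k')=m_j$. Summation by parts expresses $\langle z,b_T\rangle$ as the sum, over such $j$, of
$$
\pm\Delta_j\frac{kk'}{k+k'}\Big\{\frac{S_j(k')}{k'}-\frac{S_j(-k)}{k}\Big\}.
$$
For any $\delta'>0$, the ergodic theorem and stationarity give $A_j=\sup_k\{|S_j(k)|-\delta'|k|\}=O_p(1)$. The displayed term is at most $2\Delta_j(A_j+\delta'm_j)$ in absolute value. Now use (10), with $\delta'$ small.

(ii) and (iii). We have $\|P_Tz\|^2=\sum_JS(J)^2/|J|$, summed over the segments of $T$. Suppose first that some $m_j>\Lambda/4$. Then $\|b_T\|^2\ge cN$, while a union bound gives $\max_JS(J)^2/|J|=O_p(N^{4/r})=o_p(N)$. Both claims follow in this case.

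Otherwise each $s_j$ has its own point $t_j\in T\cup\{0,N\}$ at distance $m_j\le\Lambda/4$. By the first bound of Lemma 2, segments of length at least $\Lambda/4$ contribute $O_p(1)$. This proves (ii). In (iii), at most one segment $J$ is shorter, and one of its endpoints is some $t_j$.

Let $H_j(u)=\max\{S(J')^2/|J'|:J'\subset(s_j-u,s_j+u]\}$. Then $\Pr\{H_j(u)>x\}\le Cu^2x^{-r/2}$ for $u\ge1$. Since $r>4$, summing over dyadic $u$ shows that $\sup_u\{H_j(u)-\delta'u\}=O_p(1)$ for every $\delta'>0$.

Fix $\delta_1\in(0,1)$. If $|J|\le m_j/\delta_1$, then $S(J)^2/|J|\le H_j(m_j+m_j/\delta_1)$. If $|J|>m_j/\delta_1$, write $S(J)=\pm S_j(k)\pm S_j(k')$ with $|k|\le(1+\delta_1)|J|$ and $|k'|=m_j$. Then
$$
\frac{S(J)^2}{|J|}\le(1+\delta_1)^2\max_{1\le|k|\le N}\frac{S_j(k)^2}{|k|}+2H_j(m_j).
$$
By the law of the iterated logarithm, the maximum is at most $\{2\sigma^2(z)+\delta_1\}\log\log N+O_p(1)$. Choose $\delta_1$ small, then $\delta'$ small, and apply (10). $\square$

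Define
$$
\Phi_L(z)=\max_g\{2\langle z,g\rangle-\|g\|^2\}=\max_T\{\|P_Tz\|^2-\|b_T\|^2-2\langle z,b_T\rangle\}.\tag{11}
$$
Here $T$ ranges over admissible sets with $|T|\le L$, and $\theta+g$ ranges over the corresponding step vectors. For $z=U$, the maxima are attained at $\widehat T^O_L$ and $g_L=P_{\widehat T_L^O}X^O-\theta$. If $|T|<K$, some $m_j$ is at least $\Lambda/2$. Lemma 3 and (10) therefore give
$$
\begin{gathered}
\Phi_L(z)\le-cN\ \text{ w.h.p. for }L<K,\qquad0\le\Phi_K(z)=O_p(1),\\
\Phi_{K+1}(z)\le\{2\sigma^2(z)+o_p(1)\}\log\log N.
\end{gathered}\tag{12}
$$

The last bound is attained for $z=U$. To see this, take $T=T^*\cup\{s\}$, where $s$ runs through the powers of a large integer $A$ in $[N^{1-\eta},\Lambda/2]$. Then $\Phi_{K+1}(U)\ge\max_sS_0(s)^2/s$. By the invariance principle, the variables $S_0(s)/(\sigma\sqrt s)$ are uniformly within $o_p(1)$ of standard normal variables with correlations at most $A^{-1/2}$. Their number is of order $\log N$. Slepian's inequality, followed by letting $A\to\infty$, gives
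$$
\Phi_{K+1}(U)=\{2\sigma^2+o_p(1)\}\log\log N.\tag{13}
$$

**Lemma 4.** *Assume the conditions of Theorem 3(ii), with $\bar\rho=\rho$, or those of Theorem 3(iii). For $T=\widehat T^O_{K+q}$, put $a_q=\|P_TU\|^2$ and $\beta_q=\|b_T\|^2$. Then, uniformly over $1\le q\le N/h$,*
$$
\beta_q+q+\log\log N\le Ca_q\quad\text{w.h.p.},\tag{14}
$$
$$
\langle P_TU,V\rangle\le\{\bar\rho+o_p(1)\}a_q.\tag{15}
$$

*Proof.* In case (ii), the invariance principle lets us write $z=\sigma(z)\xi+z^\circ$. Here $\xi$ is standard Gaussian white noise, and the partial sums of $z^\circ$ are uniformly $o_p(\sqrt h)$. Hence, uniformly over admissible $T'$,
$$
\|P_{T'}z^\circ\|^2=o_p(1)(|T'|+1).\tag{16}
$$

Add to $T^*$ the points $h,2h,\dots,q'h$, where $q'=\min(q,\lfloor\Lambda/(2h)\rfloor)\ge cq$. The first $q'$ segments show that $\Phi_{K+q}(U)\ge cq-O_p(1)$, uniformly in $q$. This follows from (16) and the strong law in case (ii), and from the ergodic theorem in case (iii). By (11) and Lemma 3(i),
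$$
a_q\ge\Phi_{K+q}(U)+\beta_q/2-O_p(1).
$$
Since $\Phi_{K+q}\ge\Phi_{K+1}$, these bounds and (13) prove (14).

For $k\ge1$, let $\mathcal F_{q,k}$ be the deterministic family of admissible $T'$ with $|T'|\le K+q$ and $k-1\le\|b_{T'}\|^2<k$. Define the $1$-Lipschitz seminorm $\mathcal N_{q,k}(z)=\max_{T'\in\mathcal F_{q,k}}\|P_{T'}z\|$. Fix $t>0$ and put $\kappa^2=1+2t\bar\rho+t^2$. We claim that, uniformly in $q$ and $k$,
$$
\mathcal N_{q,k}(U+tV)\le\kappa\,\mathcal N_{q,k}(U)+C\sqrt{\log(qk)}+O_p(1)+o_p(1)\sqrt q.\tag{17}
$$

Consider any Gaussian vector with bounded covariance. By (G2) and a union bound with weights $(qk)^{-2}$, all of its seminorms $\mathcal N_{q,k}$ are simultaneously within $C\sqrt{\log(qk)}+O_p(1)$ of their means. In case (ii), this and (16) show that $\mathcal N_{q,k}(z)=\sigma(z)\mathrm E\mathcal N_{q,k}(\xi)$ up to the remainder in (17). Since $\sigma(U+tV)=\kappa\sigma$, the claim follows.

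In case (iii), take $\psi\in\mathbb R^N$ and put $\Psi(\omega)=|\sum_j\psi_je^{2\mathrm ij\omega}|^2$. The spectral representation and the identity $\Psi(\pi-\omega)=\Psi(\omega)$ give
$$
\begin{aligned}
\mathrm{Var}\langle\psi,U\rangle=\mathrm{Var}\langle\psi,V\rangle&=\frac1\pi\int_0^{\pi/2}\{f(\omega)+f(\pi-\omega)\}\Psi(\omega)\,d\omega,\\
\mathrm{Cov}(\langle\psi,U\rangle,\langle\psi,V\rangle)&=\frac1\pi\int_0^{\pi/2}\cos\omega\,\{f(\omega)-f(\pi-\omega)\}\Psi(\omega)\,d\omega.
\end{aligned}
$$
Thus (7) implies $\mathrm{Cov}(U+tV)\preceq\kappa^2\mathrm{Cov}(U)$, and (17) follows from (G1).

Now choose $k\le\beta_q+1$ so that $T\in\mathcal F_{q,k}$. Compare $T$ with the other members of this family in (11). By Lemma 3(i), for any $\delta>0$,
$$
\mathcal N_{q,k}(U)^2\le a_q+1+4\delta(\beta_q+1)+O_p(1).
$$
By (14), and because $\delta$ is arbitrary, $\mathcal N_{q,k}(U)^2\le\{1+o_p(1)\}a_q$. Also by (14), the remainder in (17) is $o_p(1)\sqrt{a_q}$. Consequently,
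$$
a_q+2t\langle P_TU,V\rangle\le\|P_T(U+tV)\|^2\le\{1+2t\bar\rho+t^2+o_p(1)\}a_q .
$$
As $t>0$ is arbitrary, (15) follows. $\square$

**Proof of Theorem 3.** Let $v=\mu^E-\mu^O$, so that $\|v\|=O(1)$. Up to a term that does not depend on $L$, the fold trained on $X^O$ contributes
$$
R(L)=\Gamma(L)-2\langle v,g_L\rangle,\qquad\Gamma(L)=\|g_L\|^2-2\langle V,g_L\rangle .
$$
From (11), we have
$$
R(L)\ge-\tfrac12\Phi_L(2V)-2\|v\|^2,\qquad\Gamma(L)\le2\|g_L\|^2+\Phi_L(-V),
$$
and $\|g_L\|^2\le\Phi_L(2U)-2\Phi_L(U)$. Together with (12), these give
$$
\min_{L<K}R(L)\ge cN\ \text{ w.h.p.},\qquad R(K)=O_p(1),\qquad\|g_{K+1}\|^2=O_p(\log\log N).\tag{18}
$$

(i) We read off $\Gamma(K+1)$ by perturbing the optimization problem, a convexity device familiar from statistical mechanics. For $|t|<1$ and $g=g_{K+1}$,
$$
\Phi_{K+1}(U)+t\,\Gamma(K+1)=2\langle U-tV,g\rangle-(1-t)\|g\|^2\le(1-t)\,\Phi_{K+1}\Big(\frac{U-tV}{1-t}\Big).
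$$
By (12) and (13),
$$
\frac{t\,\Gamma(K+1)}{\log\log N}\le2\sigma^2\,\frac{t(1-2\rho+t)}{1-t}+o_p(1).
$$
Letting $t$ tend to zero from both sides shows that $\Gamma(K+1)/\log\log N$ converges in probability to $2\sigma^2(1-2\rho)=3f(\pi)-f(0)$. Adding the two folds and using (18) proves (6). If the limit is negative, then w.h.p. $\mathrm{CV}(K+1)<\mathrm{CV}(L)$ for every $L\le K$, so $\widetilde K>K$.

(ii) and (iii). For $L=K+q$ and $T=\widehat T_L^O$, the decomposition $g_L=P_TU-b_T$ is orthogonal. By Lemmas 3(i) and 4, uniformly in $q\ge1$,
$$
R(K+q)=a_q+\beta_q-2\langle P_TU,V\rangle+2\langle b_T,V\rangle-2\langle v,g_L\rangle\ge\{1-2\bar\rho-o_p(1)\}a_q .
$$
Since $\bar\rho<1/2$ and $a_q\ge c\log\log N$ w.h.p., the right side tends to infinity uniformly in $q$. Together with (18), this gives $\widetilde K=K$ w.h.p.

Finally, (7) at $\omega=0$ forces $\rho<1/2$, that is, $f(0)<3f(\pi)$. Conversely, if $f$ is nonincreasing on $[0,\pi]$, then $1\le f(\omega)/f(\pi-\omega)\le f(0)/f(\pi)$ on $[0,\pi/2]$, so (7) holds with $\bar\rho=\rho$. If $f$ is nondecreasing, it holds with $\bar\rho=0$. $\square$
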